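\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{Sharp Information Theoretic Limits for Linear Prediction\\ on Every Graph-Structured Sparsity Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many samples are needed to recover a graph-sparse vector with error at most $C$ times the norm of the noise. Earlier lower bounds for the weighted graph model concern specially constructed graphs. Ours hold for every graph, and in fact for every family $\M$ of supports of size $s$. We show that $\Omega(s+\log|\M|)$ samples are always necessary, for regression and for classification. For regression with $s=o(\log|\M|)$, we prove a sharp threshold at $2\log|\M|/\log(1+C^2)$ samples. Gaussian designs attain it, and no design with normalized columns can lower it. The main tool is an ensemble in which the square of each coefficient measures the uncertainty about its location.
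\end{abstract}

\section{Introduction}
Prior knowledge about the support of a sparse vector reduces the number of samples needed to estimate it. If the support belongs to a family $\M$ of $s$-element sets, then $O(s+\log|\M|)$ Gaussian samples suffice~\cite{BCDH}. Hegde, Indyk and Schmidt~\cite{HIS} described a large class of such families by weighted graphs and gave a fast recovery algorithm for them. Barik, Honorio and Tawarmalani~\cite{BHT} constructed one graph for each admissible choice of parameters and proved a lower bound on it, for estimators that do not see the design matrix. Barik and Honorio~\cite{BH} allowed the estimator to see the design. They used the same graph and lost a factor $\log s$ for regression. These results do not give the sample complexity of a given graph. The difficulty is that supports may overlap heavily, so that counting them does not count well separated signals.

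More is known for unstructured sparsity in $\R^d$. Cand\`es and Davenport~\cite{CD} and Verzelen~\cite{V} proved lower bounds for arbitrary designs, without sharp constants. Su and Cand\`es~\cite{SC} and Guo and others~\cite{GGWM} found the sharp constant for Gaussian designs when the sample size is much larger than $s\log(d/s)$. Reeves, Xu and Zadik~\cite{RXZ} proved a sharp threshold at $2s\log(d/s)/\log(1+\mathrm{SNR})$ for uniformly random binary signals and Gaussian designs. For arbitrary families, the closest result we know is due to Barvinok and Samorodnitsky~\cite{BS}. They showed that the maximum weight of a member of $\M$ under random logistic weights estimates $\log|\M|$, with asymptotic equality when $s=o(\log|\M|)$. Their result concerns counting and involves no recovery problem.

We show that the cardinality of the model governs recovery for every model. It gives the order of the sample complexity without any assumption. When $s=o(\log|\M|)$ it also gives the leading constant for regression, optimized over all designs and all estimators.

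Section~\ref{sec:model} fixes the observation model, and Section~\ref{sec:wgm} recalls the weighted graph model and the earlier bounds. Section~\ref{sec:results} contains our theorems. Section~\ref{sec:examples} evaluates them on trees, blocks and worst-case graphs, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendix.

\section{Linear Prediction Model}\label{sec:model}
A \emph{model} is a nonempty family $\M$ of $s$-element subsets of $[d]$, with $s\ge1$. Throughout,
\[
L=\log|\M|,
\]
and logarithms are natural. We write $\R^S$ for the vectors supported in $S$, and $\beta_A$ for the restriction of $\beta$ to $A$. The signal $\bar\beta$ lies in $\R^S$ for some $S\in\M$, and we observe
\[
z=f(y),\qquad y=X\bar\beta+e,\qquad e\sim\mathcal N(0,\sigma^2I_n).
\]
Here $f$ is a fixed function and $X\in\R^{n\times d}$ has columns $x_1,\dots,x_d$. The estimator $\hat\beta$ knows $X$, $\sigma$ and $\M$, and may output any vector of $\R^d$. The \emph{Gaussian design} has i.i.d.\ $\mathcal N(0,1/n)$ entries.

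\subsection{Linear Regression}
In regression $f$ is the identity. As in~\cite{HIS,BHT,BH}, recovery succeeds if
\begin{equation}\label{eq:goal}
\|\hat\beta-\bar\beta\|\le C\|e\|.
\end{equation}
Scaling up $X$ makes this easier, so designs must be compared at a common scale. A \emph{scheme} is a possibly random pair $(X,\hat\beta(\cdot))$ that is independent of $e$. It is \emph{normalized} if $\|x_i\|\le1$ for all $i$. Its success probability on a support $S$ is
\[
\pi(S)=\E_{\text{scheme}}\ \inf_{\bar\beta\in\R^S}\ \PP_e\big(\|\hat\beta-\bar\beta\|\le C\|e\|\big).
\]
Thus the support is fixed first, and the coefficients are the worst possible for the design drawn. For a deterministic scheme, $\min_S\pi(S)$ is the usual worst-case success probability.

\subsection{Classification}
In classification $f$ takes the sign of each entry, with values in $\{-1,1\}$. Without noise the norm of $\bar\beta$ is lost, so we take $\|\bar\beta\|=1$ and ask for a small constant error. The unit vectors of a model have Gaussian width $O(\sqrt{s+L})$. Hence $O(s+L)$ noiseless Gaussian samples suffice, by a theorem of Plan and Vershynin~\cite{PV}.

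\section{Weighted Graph Model (WGM)}\label{sec:wgm}
Let $G$ be a graph on $[d]$ with positive integer edge weights. Its weight-degree $\rho(G)$ is the largest number of edges of equal weight at one vertex.

\begin{defn}[\cite{HIS}]
The $(G,s,g,B)$-WGM consists of the vertex sets of the forests in $G$ that have $s$ vertices, $g$ components and total weight at most $B$.
\end{defn}

\begin{thm}[\cite{HIS}]\label{thm:HIS}
On the $(G,s,g,B)$-WGM, an efficient algorithm achieves \eqref{eq:goal} with an absolute constant $C$ from
$O\big(s(\log\rho(G)+\log\frac Bs)+g\log\frac dg\big)$ Gaussian samples.
\end{thm}

The lower bound of~\cite{BHT}, on the graph constructed there, has order
\begin{equation}\label{eq:old}
(s-g)\Big(\log\rho(G)+\log\frac B{s-g}\Big)+g\log\frac dg+(s-g)\log\frac g{s-g}+s\log2 .
\end{equation}
The same expression appears in~\cite{BH}. Its third term is negative when $s>2g$ and can cancel the first. We return to this in Section~\ref{sec:worst}.

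\section{Main Results}\label{sec:results}
All results in this section hold for an arbitrary model, and so for every WGM.

We first define an ensemble. Draw $S=\{i_1<\dots<i_s\}$ uniformly from $\M$ and put
\[
\ell_j(S)=-\log\PP(i_j\mid i_1,\dots,i_{j-1}),\qquad\text{so that}\qquad\sum_{j=1}^s\ell_j(S)=L\quad\text{for every }S.
\]
Let $\F$ be the set of the $2^s|\M|$ unit vectors $\beta$ with support $S\in\M$ and entries
\[
\beta_{i_j}=\pm\sqrt{\frac{1+\ell_j(S)}{s+L}},\qquad j=1,\dots,s.
\]
A coordinate is large when its location is hard to predict. The following inequality takes the place of a packing argument.

\begin{lemma}\label{lem:kraft}
For every $A\subseteq[d]$, $\ \sum_{S\in\M}\exp\big(-\sum_{j:\,i_j\notin A}\ell_j(S)\big)\le2^{s+|A|}$.
\end{lemma}

We will apply it to the largest coordinates of an estimate.

\begin{lemma}\label{lem:top}
Let $\beta$ be $s$-sparse, let $u\in\R^d$, and let $K\ge1$ be an integer. If $A$ indexes the $\min\{d,Ks\}$ entries of $u$ of largest magnitude, then $\|\beta_{A^c}\|^2\le(1+1/K)\|\beta-u\|^2$.
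\end{lemma}

\begin{lemma}\label{lem:ball}
If $\beta$ is uniform on $\F$, then $\PP(\|\beta-u\|\le1/5)\le\exp(-(s+L)/12)$ for every $u\in\R^d$.
\end{lemma}

\subsection{Noiseless Case}
When the design is known, $2s$ noiseless Gaussian measurements determine every $s$-sparse vector. So there is no general lower bound of order $L$ for noiseless regression. For classification there is one.

\begin{thm}\label{thm:class}
Let $\bar\beta$ be uniform on $\F$. For any estimator based on $n$ signs,
\[
\PP(\|\hat\beta-\bar\beta\|\le1/5)\le2^n\exp(-(s+L)/12).
\]
This holds with or without noise, even if each row of $X$ is chosen after seeing the earlier signs.
\end{thm}
\begin{proof}
Fix the internal randomness of the procedure. The estimate then takes at most $2^n$ values. Apply Lemma~\ref{lem:ball} to each of them.
\end{proof}

\subsection{Noisy Case}
From now on $\sigma>0$. We begin with a bound that holds for all parameters.

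\begin{thm}\label{thm:order}
Let $C>0$ and let $\bar\beta$ be uniform on $10C\sigma\sqrt n\,\F$. Let $X$ be independent of $(\bar\beta,e)$, with $\E\|x_i\|^2\le1$ for all $i$. For every $f$ and every estimator,
\[
\PP\big(\|\hat\beta-\bar\beta\|\le C\|e\|\big)\le\frac14+\frac{6n\log(1+100C^2)+9}{s+L}.
\]
\end{thm}

Hence the upper bound $O(s+L)$ of~\cite{BCDH} has the right order on every model. Our main theorem identifies the constant.

\begin{thm}\label{thm:main}
Fix $C>0$ and $\epsilon\in(0,1)$. Consider any sequence of models with $s=o(L)$, and put
\[
n^*=\frac{2\log|\M|}{\log(1+C^2)} .
\]
\begin{enumerate}
\item[(a)] If $n\ge(1+\epsilon)n^*$ and $f$ is the identity, there is a scheme with the Gaussian design for which $\min_{S\in\M}\pi(S)\to1$. There is also a normalized scheme with this property.
\item[(b)] If $n\le(1-\epsilon)n^*$, then $|\M|^{-1}\sum_{S\in\M}\pi(S)\to0$ for every $f$ and every sequence of normalized schemes.
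\item[(c)] Let $n\le(1-\epsilon)n^*$, let $n\to\infty$, and let $X$ be the Gaussian design. There is a constant $R=R(C,\epsilon)$ with the following property. If $\bar\beta$ is uniform on $R\sigma\sqrt n\,\F$ and independent of $X$, then \eqref{eq:goal} has probability $o(1)$ for every $f$ and every estimator.
\end{enumerate}
\end{thm}

\begin{remark}
Part (c) has the form of the noisy theorem of~\cite{BHT}: a uniform draw from a fixed finite ensemble, observed through a Gaussian design. It holds on every graph with $s=o(L)$, up to the exact threshold, and the failure probability tends to $1$ instead of being at least $1/10$. Some condition on $s$ is needed for (a), since even a known support requires $s$ samples.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts (a) and (c) are proved in the appendix. We prove (b) here, in three steps. We construct an ensemble adapted to the design. We show that a successful estimator forces this ensemble to have small energy. We then show that the ensemble nevertheless transmits almost $L$ nats.

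By scaling, take $\sigma=1$. An estimator based on $z$ is a function of $y$, so we may ignore $f$. Put $\bar n=(1-\epsilon)n^*$. Suppose that the average of $\pi(S)$ is at least a constant $4p>0$ along a subsequence. Fix a realization of the scheme for which the average of the infimum in the definition of $\pi$ is at least $4p$. The supports for which this infimum is at least $2p$ form a model $\M'$ with $|\M'|\ge2p|\M|$.

Fix an integer $K\ge1$, and let $A=A(y)$ index the $\min\{d,Ks\}$ largest entries of $\hat\beta$ in magnitude. Since $n\le\bar n\to\infty$, we have $\|e\|^2\le(1+1/K)\bar n$ with probability $1-o(1)$. By Lemma~\ref{lem:top}, for large $L$,
\begin{equation}\label{eq:list}
\PP_e\big(\|\bar\beta_{A^c}\|^2\le Q\big)\ge p\quad\text{for all }S\in\M',\ \bar\beta\in\R^S,\qquad\text{where }Q=(1+1/K)^2C^2\bar n .
\end{equation}

\paragraph{Constructing the ensemble}
Let $S=\{i_1<\dots<i_s\}$ be uniform on $\M'$, and let $\bar\beta_{i_j}=b_j$ for random integers $b_1,\dots,b_s$. The pair $(S,b)$ will be independent of $e$. Define
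\[
y_j=\sum_{k\ge j}b_kx_{i_k}+e,\qquad O_j=(i_1,\dots,i_{j-1},y_j).
\]
This is what a successive decoder sees after removing the first $j-1$ terms, as in sparse superposition codes~\cite{JB}. Let $q_j(\cdot\mid O_j)$ be the conditional law of $i_j$ given $O_j$, and put
\[
h_j=-\log\E\big[q_j(i_j\mid O_j)\mid S,b\big].
\]
This is a posterior version of $\ell_j$. We want $b_j^2$ to be proportional to $h_j$, up to constants. Since $h_j$ depends on the law of $b_j$, this is a fixed point problem.

\begin{lemma}\label{lem:fixed}
For every $\lambda\in(0,1)$ there is a finitely supported law of $(S,b)$, with $S$ uniform on $\M'$ and $b\in\mathbb Z^s$, such that for every $j$,
\[
\E[b_j\mid S,b_{j+1},\dots,b_s]=0,\qquad\lambda b_j^2\le4h_j+6\ \text{ a.s.},\qquad\E h_j\le\lambda\E b_j^2+1 .
\]
\end{lemma}

Fix $\lambda$ and take this law. Put $P=\E\|b\|^2$ and $D=\sum_j\HH(b_j)$, where $\HH$ is entropy. An integer random variable satisfies $\HH(b_j)\le\frac12\log(2\pi\ee(\E b_j^2+1/12))$~\cite{CT}. Concavity and $\log(1+x)\le\sqrt x$ give
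\begin{equation}\label{eq:D}
D\le2s+\sqrt{sP}.
\end{equation}

\paragraph{Bound on the energy}
No short list of coordinates computed from $y$ captures much of the energy of this ensemble.

\begin{lemma}\label{lem:hidden}
$\lambda\,\E\|\bar\beta_A\|^2\le8D+(4K+18)s$.
\end{lemma}

On the other hand, \eqref{eq:list} applies to each value of $\bar\beta$, so
\[
\E\|\bar\beta_A\|^2\ge p\,\E(\|\bar\beta\|^2-Q)_+\ge p(P-Q).
\]
With \eqref{eq:D} this gives $P\le Q+O(s+\sqrt{sP})$, where the constant depends only on $p,K,\lambda$. Since $Q=O(L)$ and $s=o(L)$, we first get $P=O(L)$, and then
\begin{equation}\label{eq:P}
P\le Q+o(L),\qquad D=o(L).
\end{equation}

\paragraph{Bound on the mutual information}
If the noise is reduced slightly, the observations reveal almost all the entropy of $S$. Comparing this with the capacity of the Gaussian channel gives the next lemma. We change the noise level by reverse hypercontractivity, an idea taken from Liu, van Handel and Verd\'u~\cite{LHV}.

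\begin{lemma}\label{lem:info}
$\displaystyle\log|\M'|\le\frac n2\log\Big(1+\frac P{(1-\sqrt\lambda)n}\Big)+\sqrt\lambda\,P+D+\frac s{\sqrt\lambda}$.
\end{lemma}

The right side increases with $n$, so we may replace $n$ by $\bar n$. Insert \eqref{eq:P}, divide by $L$ and let $L\to\infty$. The result is
\[
1\le\frac{1-\epsilon}{\log(1+C^2)}\left[\log\Big(1+\frac{(1+1/K)^2C^2}{1-\sqrt\lambda}\Big)+2\sqrt\lambda\,(1+1/K)^2C^2\right].
\]
Letting $K\to\infty$ and $\lambda\to0$ gives $1\le1-\epsilon$, a contradiction.
\end{proof}

\section{Specific Examples}\label{sec:examples}
To apply our theorems it is enough to know $L$ up to an additive $O(s)$. Below, $C$ is fixed.

\subsection{Tree-structured sparsity model}
Let $\M$ consist of the rooted subtrees with $s\ge2$ vertices of a complete $k$-ary tree of depth at least $s$. Then $|\M|=\frac1s\binom{ks}{s-1}$, so $L=(s-1)\log k+O(s)$. For every $k\ge2$ the sample complexity has order $s\log k$. As $k\to\infty$, the threshold is $(2+o(1))(s-1)\log k/\log(1+C^2)$.

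\subsection{Block sparsity model}
Let a support be a union of $K$ out of $N$ disjoint blocks of size $J$. Then $s=KJ$ and $L=\log\binom NK$. If $J=o(\log(N/K))$, the threshold is $(2+o(1))K\log(N/K)/\log(1+C^2)$. By Theorem~\ref{thm:main}(b), a design tailored to the blocks does not improve the leading term.

\subsection{Worst-case weighted graphs}\label{sec:worst}
\begin{prop}\label{prop:count}
Let $1\le g<s\le d$, $B\ge s-g$ and $\rho\ge2$ be integers. Over graphs on $[d]$ with $\rho(G)\le\rho$, the largest value of $L$ for the $(G,s,g,B)$-WGM is $\Phi+O(s)$, where
\[
\Phi=g\log\frac ds+(s-g)\log\min\Big\{\frac{\rho B}{s-g},\ \frac ds\Big\}.
\]
\end{prop}

The worst-case sample complexity therefore has order $s+\Phi$. When $s=o(\Phi)$, the worst-case threshold is $(2+o(1))\Phi/\log(1+C^2)$. In particular, the order in Theorem~\ref{thm:HIS} is optimal whenever $g\le s/2$, $B\ge s$, $\rho\ge2$ and $\rho B\le d$. This does not follow from \eqref{eq:old}. For $g=1$, $B=s$, $\rho=2s$ and $d=2s^3$, the expression \eqref{eq:old} is $O(s)$, whereas $\Phi\sim s\log s$.

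\section{Concluding Remarks}\label{sec:conclusion}
On every weighted graph model, regression and classification at constant accuracy need order $s+\log|\M|$ samples. When the second term dominates, regression has a sharp threshold that depends on the graph only through $|\M|$, and Gaussian designs are optimal among nonadaptive designs. Our estimator searches over all of $\M$, and its guarantee holds for each support with high probability over the design. We do not know whether the same constant can be reached efficiently, or by one matrix for all supports at once.

\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:kraft}}
Group the supports by the pair $J=\{j:i_j\in A\}$ and $S\cap A$. There are at most $2^{s+|A|}$ groups. Within a group, $i_j$ is prescribed for each $j\in J$. Generate a sequence by taking the prescribed value when $j\in J$ and sampling from $\PP(\cdot\mid i_1,\dots,i_{j-1})$ otherwise. Abort if the sequence ceases to be a prefix of a support. A member $S$ of the group is generated with probability $\exp(-\sum_{j\notin J}\ell_j(S))$. So each group contributes at most $1$. \qed

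\subsection*{Proof of Lemma~\ref{lem:top}}
Let $\beta\in\R^S$ with $|S|=s$, and put $a=|S\cap A|$. We may assume $a<s$, so that $|A|=Ks$. Then
\[
\|u_{S\setminus A}\|^2\le\frac{s-a}{Ks-a}\|u_{A\setminus S}\|^2\le\frac1K\|(\beta-u)_{A\setminus S}\|^2.
\]
Hence $\|\beta_{A^c}\|\le\|(\beta-u)_{S\setminus A}\|+K^{-1/2}\|(\beta-u)_{A\setminus S}\|$. Apply the Cauchy--Schwarz inequality. \qed

\subsection*{Proof of Lemma~\ref{lem:ball}}
Put $N=s+L$ and suppose $\|\beta-u\|\le1/5$. We bound the probability of this event in two ways.

Lemma~\ref{lem:top} with $K=1$ gives $\sum_{j:i_j\notin A}\ell_j\le2N/25$. By Lemma~\ref{lem:kraft}, the probability is at most $\exp(2N/25-L+s\log4)$.

Also, $\beta_i^2\ge1/N$ on $S$, so at most $N/25$ indices $i\in S$ have $\beta_iu_i\le0$. Given $S$, these $s$ events are independent and each has probability at least $1/2$. Markov's inequality bounds the probability by $\exp(2N/25)((1+\ee^{-2})/2)^s\le\exp(2N/25-s/2)$.

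The geometric mean of the two bounds, with weights $1/6$ and $5/6$, is at most $\exp(2N/25-N/6)\le\exp(-N/12)$. \qed

\subsection*{Proof of Theorem~\ref{thm:order}}
The signs of $\bar\beta$ are independent, so $\E\|X\bar\beta\|^2\le100C^2\sigma^2n$. The Gaussian maximum entropy bound and data processing give $\II(\bar\beta;\hat\beta)\le\II(\bar\beta;y\mid X)\le\frac n2\log(1+100C^2)$.

Let $p$ be the probability that $\|\hat\beta-\bar\beta\|\le2C\sigma\sqrt n$. Under the product of the marginals of $\bar\beta$ and $\hat\beta$, this event has probability at most $\exp(-(s+L)/12)$, by Lemma~\ref{lem:ball}. Data processing for relative entropy, as in the proof of Fano's inequality, gives $p(s+L)/12\le\II(\bar\beta;\hat\beta)+\log2$. Finally, $\PP(\|e\|>2\sigma\sqrt n)\le1/4$. \qed

\subsection*{Two Gaussian inequalities}
Let $\xi,\xi'$ be independent standard Gaussian vectors, and let $\varphi$ be measurable with values in $[0,1]$. A change of measure and the Cauchy--Schwarz inequality give
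\begin{equation}\label{eq:shift}
\E\varphi(\xi+u)=\E\big[\varphi(\xi)\ee^{\langle u,\xi\rangle-\|u\|^2/2}\big]\le\ee^{\|u\|^2/2}\,(\E\varphi(\xi))^{1/2}.
\end{equation}
Let $T_\tau\varphi(x)=\E\varphi(\tau x+\sqrt{1-\tau^2}\,\xi')$. Borell's reverse hypercontractive inequality~\cite{B} states that $\|T_\tau\varphi\|_q\ge\|\varphi\|_p$ for $\varphi>0$, $q<p<1$ and $0\le\tau\le\sqrt{(1-p)/(1-q)}$. The norms are taken under the Gaussian measure, and $\|\cdot\|_0$ is the geometric mean. Take $q=0$ and $p=\eta\in(0,1)$, and use $\varphi^\eta\ge\varphi$. This gives
\begin{equation}\label{eq:rhc}
\E\log\E\big[\varphi(\sqrt{1-\eta}\,\xi+\sqrt\eta\,\xi')\mid\xi\big]\ge\frac1\eta\log\E\varphi(\xi).
\end{equation}

\subsection*{Proof of Lemma~\ref{lem:fixed}}
We construct $b_s,b_{s-1},\dots,b_1$ in this order. The function $q_j$ depends only on the law of $(S,b_j,\dots,b_s)$, so later steps change neither $q_j$ nor $h_j$.

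Suppose the law of $\omega=(S,b_{j+1},\dots,b_s)$ has been defined, with finite support $\Omega$. Choose an integer $N$ with $\lambda N^2\ge1$ and $2|\Omega|\lambda N^2\ee^{-\lambda N^2}\le1$. Consider the probability kernels $\kappa(t\mid\omega)$ from $\Omega$ to $\{-N,\dots,N\}$. They form a compact convex set of finite dimension. Each $\kappa$, used as the conditional law of $b_j$, defines a posterior $q^\kappa$ of $i_j$ given $O_j$. For all $\omega\in\Omega$ and integers $|t|\le N$, put
\[
h^\kappa(\omega,t)=-\log\E_e\,q^\kappa\Big(i_j\ \Big|\ i_1,\dots,i_{j-1},\ tx_{i_j}+\sum_{k>j}b_kx_{i_k}+e\Big).
\]
The posterior here is a ratio of positive finite mixtures of Gaussian densities. So $h^\kappa$ is finite and nonnegative, and it is continuous in $\kappa$ by bounded convergence. Since $\|x_{i_j}\|\le1$, inequality \eqref{eq:shift} gives
\begin{equation}\label{eq:neighbor}
h^\kappa(\omega,t')\le2h^\kappa(\omega,t)+1\qquad\text{if }|t-t'|=1.
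\end{equation}

Given $\omega$, run a simple symmetric random walk from $0$. On each visit to a point $t$ with $|t|<N$, stop with probability
\[
\min\{1,(\lambda t^2-h^\kappa(\omega,t))_+\}.
\]
At $\pm N$, always stop. Let $\Psi(\kappa)(\cdot\mid\omega)$ be the law of the final position. The stopping time is at most the hitting time of $\pm N$, whose tail does not depend on $\kappa$. Hence $\Psi$ is continuous. By Brouwer's theorem it has a fixed point $\kappa$. We use it as the law of $b_j$ given $\omega$, so that $h_j=h^\kappa(\omega,b_j)$.

Optional stopping gives $\E[b_j\mid\omega]=0$.

The walk never stops at $0$. So its final position $t$ is reached from a neighbor $t'$ where the stopping probability is less than $1$, which means $\lambda t'^2<h^\kappa(\omega,t')+1$. By \eqref{eq:neighbor},
\[
\lambda t^2\le2\lambda t'^2+2\le4h^\kappa(\omega,t)+6.
\]

It remains to bound $\E h_j$. If the walk stops at $t$ with $|t|<N$, then $h^\kappa(\omega,t)<\lambda t^2$. Now consider an atom $(\omega,t)$ with $|t|=N$ and probability $a>0$. The posterior probability of $i_j$ is at least that of the atom. Jensen's inequality and the nonnegativity of relative entropy give
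\[
h^\kappa(\omega,t)\le\E\big[-\log\PP(\omega,t\mid O_j)\ \big|\ \omega,t\big]\le\log(1/a).
\]
If $a\ge\ee^{-\lambda N^2}$, this is at most $\lambda t^2$. The other boundary atoms contribute at most $2|\Omega|\lambda N^2\ee^{-\lambda N^2}\le1$ to $\E h_j$, because $a\log(1/a)$ increases on $(0,1/\ee]$. \qed

\subsection*{Proof of Lemma~\ref{lem:hidden}}
Let $J=\{j:i_j\in A\}$. Let $W$ consist of $b$, of $J$, and of the set of ranks that the elements of $S\cap A$ have within $A$. Then $\HH(W)\le D+(K+1)s$. Put
\[
\iota_j=-\log q_j(i_j\mid O_j),\qquad\iota_j'=-\log\PP(i_j\mid O_j,W).
\]
The pair $(O_j,b)$ determines $y$, and hence $A$. So $(O_j,W)$ determines $S\cap A$ and the positions of its elements in $S$. It follows that $\iota_j'=0$ whenever $j\in J$. Therefore
\[
\sum_{j\in J}h_j\le\sum_{j=1}^s\big[(h_j-\iota_j)_++(\iota_j-\iota_j')_+\big]
=\sum_{j=1}^s\big[(h_j-\iota_j)_++(\iota_j'-\iota_j)_++(\iota_j-\iota_j')\big].
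\]
The definition of $h_j$ gives $\E\exp(h_j-\iota_j)=1$. Conditioning on $(O_j,W)$ gives $\E\exp(\iota_j'-\iota_j)\le1$. Since $x_+\le\ee^x$, we obtain
\[
\E\sum_{j\in J}h_j\le2s+\sum_{j=1}^s\II(i_j;W\mid O_j).
\]

Set $O_{s+1}=(S,e)$. The pair $(O_{j+1},b_j)$ determines $(O_j,i_j)$. Thus $\HH(W\mid O_{j+1})\le\HH(b_j)+\HH(W\mid O_j,i_j)$, that is,
\[
\II(i_j;W\mid O_j)\le\HH(W\mid O_j)-\HH(W\mid O_{j+1})+\HH(b_j).
\]
The sum over $j$ telescopes and is at most $\HH(W)+D$. So $\E\sum_{j\in J}h_j\le2D+(K+3)s$. Finally, $\lambda\|\bar\beta_A\|^2\le\sum_{j\in J}(4h_j+6)$ by Lemma~\ref{lem:fixed}. \qed

\subsection*{Proof of Lemma~\ref{lem:info}}
Put $\eta=\sqrt\lambda$. Define $\tilde y$, $\tilde y_j$ and $\tilde O_j$ like $y$, $y_j$ and $O_j$, with $e$ replaced by $\sqrt{1-\eta}\,\xi$. The formula
\[
\tilde q_j(i\mid\tilde O_j)=\E_{\xi'}\,q_j(i\mid i_1,\dots,i_{j-1},\ \tilde y_j+\sqrt\eta\,\xi')
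\]
defines a probability distribution in $i$. Entropy is at most cross-entropy. Applying \eqref{eq:rhc} for each value of $(S,b)$, we get
\[
\HH(i_j\mid\tilde O_j)\le\E[-\log\tilde q_j(i_j\mid\tilde O_j)]\le\E h_j/\eta.
\]
Now $\tilde O_j$ is a function of $(i_1,\dots,i_{j-1},b,\tilde y)$. The chain rule and Lemma~\ref{lem:fixed} give $\HH(S\mid b,\tilde y)\le(\lambda P+s)/\eta$.

The first property in Lemma~\ref{lem:fixed} gives $\E[b_jb_k\mid S]=0$ for $j\ne k$. Hence $\E\|X\bar\beta\|^2=\sum_j\E[b_j^2\|x_{i_j}\|^2]\le P$. By the Gaussian maximum entropy bound,
\[
\II(S,b;\tilde y)\le\frac n2\log\Big(1+\frac P{(1-\eta)n}\Big).
\]
The lemma follows from $\log|\M'|\le\HH(S,b)\le\II(S,b;\tilde y)+\HH(b)+\HH(S\mid b,\tilde y)$. \qed

\subsection*{Residuals under a Gaussian design}
Parts (a) and (c) of Theorem~\ref{thm:main} use the next lemma. Let $Z$ be an $m\times d$ matrix with i.i.d.\ $\mathcal N(0,1)$ entries, and let $e\sim\mathcal N(0,I_m)$ be independent of it. Assume $m=\Theta(L)$ and $s=o(L)$. Given $y\in\R^m$, let $r(A)$ be the squared distance from $y$ to the span of the columns $Z_A$.

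We use the following standard bound~\cite{DS}. For $a\le m$, all singular values of an $m\times a$ standard Gaussian matrix are within $\sqrt a+t$ of $\sqrt m$, except with probability $2\ee^{-t^2/2}$.

\begin{lemma}\label{lem:res}
Fix $S\in\M$. There are a constant $K_0$ and an event for $(Z,e)$ of probability $1-o(1)$ on which (i) and (ii) hold for all $\beta\in\R^S$, with $y=Z\beta+e$.
\begin{enumerate}
\item[(i)] $r(A)=(1+o(1))\,m\,(1+\|\beta_{S\setminus A}\|^2)$, uniformly over $\beta$ and $A\subseteq S$.
\item[(ii)] If $S'\in\M$ and $r(S')\le2m$, then $\|\beta_{S\setminus S'}\|\le K_0$.
\end{enumerate}
Moreover, let $A\subseteq S'\in\M$. Fix any $y$ and any $Z_A$ of full column rank with $r(A)>0$.
\begin{enumerate}
\item[(iii)] Over the columns $Z_{S'\setminus A}$, we have $\PP(r(S')\le t\,r(A))\le\ee^{o(m)}t^{m/2-s}$ for all $t>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) With probability $1-o(1)$, all singular values of $[Z_S,e]$ are $(1+o(1))\sqrt m$. Apply this to $r(A)=\min_{u\in\R^A}\|Z(\beta-u)+e\|^2$.

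(ii) Let $\Pi$ project onto the orthogonal complement of the span of $Z_{S'}$, and let $0<\mu<1$. For a unit vector $v\in\R^{S\setminus S'}$, the vector $\Pi Zv$ is standard Gaussian in dimension $m-s\ge m/2$. Bounding its density gives $\PP(\|\Pi Zv\|\le2\mu\sqrt m)\le(5\mu)^{m-s}$. Take a union bound over all $S'$ and over a $\mu/2$-net of the sphere with at most $(5/\mu)^s$ points. For a small constant $\mu$, the total is $o(1)$. Since $\|Z_S\|\le2\sqrt m$, we get $\|\Pi Zv\|\ge\mu\sqrt m$ for all $S'$ and all unit $v\in\R^{S\setminus S'}$. Thus $\mu\sqrt m\,\|\beta_{S\setminus S'}\|\le\sqrt{r(S')}+\|e\|\le3\sqrt m$.

(iii) The ratio $r(S')/r(A)$ has the law $\mathrm{Beta}(\frac{m-s}2,\frac{|S'\setminus A|}2)$, or equals $1$ if $A=S'$. It is stochastically at least a $\mathrm{Beta}(\frac{m-s}2,\frac s2)$ variable. The moment of order $-(m/2-s)$ of the latter is
\[
\frac{\Gamma(s/2)\,\Gamma(m/2)}{\Gamma(s)\,\Gamma((m-s)/2)}\le\big(O(m/s)\big)^{s/2}=\ee^{o(m)}.
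\]
Apply Markov's inequality.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}(a)}
Divide the observations by $\sigma$ and the signal by $\sigma\sqrt n$. The design and the noise then have standard Gaussian entries. Since $\|e\|/\sqrt n\to1$ in probability, it suffices to reach error at most some constant $C'<C$.

Put $m=\lceil(1+\epsilon/2)n^*\rceil$ and $m'=\lfloor\epsilon n^*/4\rfloor$. We use two disjoint blocks of samples, $y=Z\beta+e$ with $m$ rows and $y'=Z'\beta+e'$ with $m'$ rows. Choose a constant $C_1\in(0,C)$ such that $\theta=1/(1+C_1^2)$ satisfies
\[
\theta^{m/2}\le\exp(-(1+\epsilon/4)L).
\]
A large integer $k$ and a small $\delta>0$, both constant, are chosen below.

\paragraph{The estimator}
Fix an ordering of $\M$. Call $S'\in\M$ a \emph{candidate} if $r(S')\le2m$. Let $S_0$ be the first candidate and set $T=S_0$. If there is none, stop with $T=\emptyset$. Otherwise, repeatedly take the first candidate $S'$ with
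\begin{equation}\label{eq:test}
r(S')\le\theta\,r(S'\cap T)
\end{equation}
and replace $T$ by $T\cup S'$. Stop when no such candidate exists or after $k$ additions. Output the least squares fit of $y'$ on the columns $Z'_T$.

Fix the true support $S$. Call a run \emph{bad} if it makes $k$ additions, or if $Z'_{S\cup T}/\sqrt{m'}$ has a singular value outside $[1-\delta,1+\delta]$.

\paragraph{A run that is not bad succeeds}
Work on the event of Lemma~\ref{lem:res}. By (i), $S$ is a candidate. It fails \eqref{eq:test} at the end of the run, so (i) gives $\|\beta_{S\setminus T}\|\le C_1+o(1)$. Writing $(Z'_T)^+$ for the pseudoinverse,
\[
\hat\beta-\beta=-\beta_{S\setminus T}+(Z'_T)^+Z'_{S\setminus T}\beta_{S\setminus T}+(Z'_T)^+e'.
\]
The singular value condition gives $\|(Z'_T)^+Z'_{S\setminus T}\|\le3\delta/(1-\delta)^2$. Given $(Z,Z',e)$, the last term has mean square at most $(k+1)s/((1-\delta)^2m')=o(1)$. For small $\delta$, the error is therefore below a constant $C'<C$, except with probability $o(1)$ over $e'$, uniformly in $\beta$.

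\paragraph{Bad runs for one bounded signal}
Put $K_1=K_0\sqrt{k+1}$. Fix $u\in\R^S$ with $\|u\|\le K_1$. Run the procedure on $y=Zu+e$, with $\M$ replaced by any fixed subfamily. We claim that, for a constant $c>0$,
\begin{equation}\label{eq:bad}
\PP_{Z,Z',e}(\text{bad})\le\ee^{-cm}.
\end{equation}
The set $T$ is independent of $Z'$ and has size $o(m')$. So the singular value condition fails with probability at most $2\exp(-\delta^2m'/8)$.

To bound the number of additions, first let $y\sim\mathcal N(0,vI_m)$ be independent of $Z$, where $v=1+\|u\|^2$. Fix a sequence $S_0,\dots,S_k$. When $S_l$ is tested, the columns in $S_l\setminus(S_0\cup\dots\cup S_{l-1})$ are independent of $y$ and of all columns used in earlier tests. Apply (iii) successively and take a union bound over sequences. The probability of $k$ additions is at most
\[
\ee^{(k+1)L}\big(\ee^{o(m)}\theta^{m/2}\big)^k\le\exp(L-k\epsilon L/4+o(L)).
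\]
The true law of $(Z,y)$ has density at most $v^{m/2}\exp(\|y\|^2/(2v))$ with respect to this independent law. On $\{\|y\|^2\le2vm\}$, the density is at most $(\ee^2(1+(k+1)K_0^2))^{m/2}$. The complement of that set has exponentially small probability. Since $m=O(L)$ and $K_0$ does not depend on $k$, the change of measure costs $\exp(O(L\log k))$. A large constant $k$ gives \eqref{eq:bad}.

\paragraph{All signals on the support}
Let $\beta\in\R^S$ be arbitrary, and work on the event of Lemma~\ref{lem:res}. Let $U$ be the intersection of $S$ with all the selected candidates. There are at most $k+1$ of them, so (ii) gives $\|\beta_{S\setminus U}\|\le K_1$. Subtracting $Z\beta_U$ from $y$ does not change $r(A)$ for any $A\supseteq U$. Hence the run makes the same selections as the run on the subfamily $\M_U=\{S'\in\M:S'\supseteq U\}$ with data $Z\beta_{S\setminus U}+e$. It follows that
\[
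\E_{Z,Z'}\sup_{\beta\in\R^S}\PP_e(\text{bad})\le o(1)+\E_{Z,Z'}\min\Big\{1,\sum_{U\subseteq S}\ \sup_{u\in\R^S,\,\|u\|\le K_1}p_U(u)\Big\},
\]
where $p_U(u)$ is the probability over $e$ that the run on $\M_U$ with data $Zu+e$ is bad.

The ball of radius $K_1$ in $\R^S$ has a $\sqrt{s/m}$-net of size at most $(1+2K_1\sqrt{m/s})^s=\ee^{o(m)}$. With probability $1-o(1)$ we have $\|Z_S\|\le2\sqrt m$. In that case \eqref{eq:shift} gives $p_U(u)\le\ee^{2s}p_U(u^\circ)^{1/2}$, where $u^\circ$ is the nearest net point. By \eqref{eq:bad} and Jensen's inequality, the right side of the last display is at most $o(1)+2^s\ee^{2s+o(m)-cm/2}=o(1)$. All bounds are uniform in $S$. This proves (a) for the Gaussian design.

\paragraph{Normalization}
Multiply the Gaussian design by a constant $\tau$ with $C'/C<\tau<1$, and replace every column of norm above $1$ by zero. With probability $1-s\ee^{-\Omega(n)}\to1$, no column in $S$ is replaced. Run the estimator above with the original Gaussian matrix and divide its output by $\tau$. The error constant becomes $C'/\tau<C$. \qed

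\subsection*{Proof of Theorem~\ref{thm:main}(c)}
We show that $\F$ can be decoded at the capacity of the channel, and deduce that fewer samples are of no use. The second step adapts the area theorem argument of~\cite{RXZ}.

Rescale as in part (a), so that $\beta$ is uniform on $R\F$. We may again take $f$ to be the identity. Choose $R>C$ so close to $C$ that $m=\lceil2L/\log(1+R^2)\rceil$ satisfies $n\le(1-\epsilon/2)m$. Extend the data by independent rows to $y=Z\beta+e\in\R^m$.

\paragraph{Information in $m$ samples}
Fix $\delta\in(0,1)$. Let $\Lambda$ be the list of all $\beta'\in R\F$ whose support $S'$ satisfies
\[
r(S')\le\frac{1+\delta}{1+\|\beta'_{S'\setminus A}\|^2}\,r(A)\qquad\text{for all }A\subseteq S'.
\]
By Lemma~\ref{lem:res}(i), $\beta\in\Lambda$ with probability $1-o(1)$.

Condition on $\beta$, with support $S$. For a given $\beta'$, put $\alpha=\|\beta'_{S'\setminus S}\|^2/R^2\in[0,1]$. The columns in $S'\setminus S$ are independent of $(y,Z_S)$. Lemma~\ref{lem:res}(iii) with $A=S'\cap S$, together with $1+\alpha R^2\ge(1+R^2)^\alpha$, gives
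\[
\PP(\beta'\in\Lambda\mid\beta)\le\exp(\delta m/2+o(m)-\alpha L).
\]
Write $S'=\{i_1'<\dots<i_s'\}$. The definition of $\F$ gives $\alpha L\ge\sum_{j:i_j'\notin S}\ell_j(S')-s$. Summing over signs and using Lemma~\ref{lem:kraft} with $A=S$, we get $\E|\Lambda|\le\exp(\delta m/2+o(m))$. Fano's inequality for lists now yields
\[
\HH(\beta\mid Z,y)\le\log2+\log(1+\E|\Lambda|)+\PP(\beta\notin\Lambda)\log|\F|\le\delta m/2+o(m).
\]
Since $\delta$ is arbitrary, $\II(\beta;y\mid Z)\ge L-o(L)$.

\paragraph{Failure with $n$ samples}
Fix $C_2\in(C,R)$. Let $\hat\beta$ use the first $n$ samples, let $\mathcal E$ be the event $\|\hat\beta-\beta\|\le C_2$, and put $p=\PP(\mathcal E)$. We may assume that the estimator is deterministic. Let $u=\hat\beta$ on $\mathcal E$ and $u=0$ otherwise. Then $\E\|\beta-u\|^2\le R^2-p(R^2-C_2^2)$.

The first $n$ samples carry at most $\frac n2\log(1+R^2)$ nats about $\beta$. Revealing whether $\mathcal E$ holds adds at most $\log2$. After that, $u$ is known, and its contribution can be subtracted from the remaining samples. Their rows are independent of $(\beta,u)$, so each resulting entry has second moment $1+\E\|\beta-u\|^2$. The chain rule and the maximum entropy bound give
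\[
L-o(L)\le\frac n2\log(1+R^2)+\log2+\frac{m-n}2\log\big(1+R^2-p(R^2-C_2^2)\big).
\]
Here $\frac m2\log(1+R^2)=L+O(1)$ and $m-n\ge\epsilon m/2$, which forces $p\to0$. Since $n\to\infty$, the event \eqref{eq:goal} has probability at most $p+o(1)$. \qed

\subsection*{Proof of Proposition~\ref{prop:count}}
For the upper bound, encode a forest by four items:
\begin{itemize}
\item its $g$ roots, in at most $\binom dg$ ways;
\item its shape as an ordered rooted forest, in at most $4^s$ ways;
\item its $s-g$ positive edge weights, in at most $\binom B{s-g}$ ways;
\item for each edge, the neighbor of the parent that is reached with that weight, in at most $\rho^{s-g}$ ways in total.
\end{itemize}
Since $g\log(s/g)\le s$, this gives $L\le g\log\frac ds+(s-g)\log\frac{\rho B}{s-g}+O(s)$. Also $L\le\log\binom ds\le s\log\frac ds+s$. Together these give $L\le\Phi+O(s)$.

For the lower bound, put $N=\lfloor d/s\rfloor$, $a=\lfloor\rho/2\rfloor$ and $\Delta=\min\{N,\ a\lfloor B/(s-g)\rfloor\}$. Take $s$ layers, each a copy of $\mathbb Z_N$, and leave the other vertices isolated. For $g\le j<s$ and $0\le t<\Delta$, join each vertex $v$ of layer $j$ to vertex $v+t$ of layer $j+1$ by an edge of weight $1+\lfloor t/a\rfloor$. The weight-degree is at most $2a\le\rho$, and each weight is at most $B/(s-g)$.

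Choose one vertex in each of the first $g$ layers, and extend the last of them to a path through the remaining layers. This produces $N^g\Delta^{s-g}$ distinct members of the WGM. Since $N\ge d/(2s)$ and $\Delta\ge\frac16\min\{\frac{\rho B}{s-g},\frac ds\}$, we get $L\ge\Phi-O(s)$. \qed

\end{document}
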